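# The Number of Posterior Draws Needed to Find the Global Maximum of a Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

In missing data models and in empirical Bayes analysis, the likelihood of a parameter $\theta$ is the normalizing constant $m_\theta$ of a posterior density $\pi_\theta=\nu_\theta/m_\theta$. We ask how many posterior draws are needed to find, with prescribed probability, a point whose log likelihood is within $\varepsilon$ of the *global* maximum. We assume that $\theta$ has fixed dimension, that the Hessian of $\log\nu_\theta(x)$ in $\theta$ is bounded on a box by a known number $N$, and that the maximum over this box is attained in the concentric box of half the width. No concavity is assumed.

We give one procedure that is valid for all such models. Up to logarithmic factors, its cost is at most an explicit functional $\Gamma$ of the packing numbers of the likelihood regions. For every sufficiently smooth likelihood shape that is small outside the inner box, $\Gamma$ is also a lower bound, up to one logarithm. This bound concerns procedures that treat the dominating measure as unknown, in the worst case over models whose likelihood is at least as peaked as the given shape. When the log likelihood falls off at least quadratically, order $\log N+1/\varepsilon$ draws suffice, whatever the number of local maxima, and this order is optimal. In the same setting, a single ratio of normalizing constants can require order $N$ draws. The upper bounds extend to Markov chains with a known geometric rate of convergence.

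*Key words and phrases:* Empirical Bayes, global optimization, minimax lower bounds, missing data, path sampling, ratios of normalizing constants.

## 1 Introduction

A family of normalizing constants is often estimated only so that it can be maximized. Two situations of this kind motivate the work of Doss and Tan (2014). In a missing data model, $x$ is the missing part, $\nu_\theta(x)$ is the complete-data likelihood, and $m_\theta=\int\nu_\theta\,d\mu$ is the likelihood of what was observed. In a hierarchical model, $x$ is the parameter, $\theta$ is a hyperparameter, and the maximizer of $m_\theta$ is the empirical Bayes estimate. In both, we can evaluate $\nu_\theta$ and simulate from $\pi_\theta=\nu_\theta/m_\theta$, but we cannot evaluate $m_\theta$.

The usual approach starts from the identity

$$
m_{\theta'}/m_\theta=E_\theta\{\nu_{\theta'}(X)/\nu_\theta(X)\}. \tag{1.1}
$$

This is useful only when $\pi_\theta$ and $\pi_{\theta'}$ overlap. One therefore simulates at reference points spread over the parameter space, estimates the ratios among them, interpolates, and maximizes (Buta and Doss, 2011). Doss and Tan supply standard errors for the ratios. If the complete-data information is of order $N$, however, the overlap typically extends only over distances of order $N^{-1/2}$, so the cost grows as a power of $N$.

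We study the maximization problem directly. A procedure chooses values of $\theta$ sequentially and receives a draw from $\pi_\theta$ at each. It must stop with a point $\hat\theta$ such that

$$
P\big(\log m_{\hat\theta}\ge \max\nolimits_\theta\log m_\theta-\varepsilon\big)\ge 1-\delta, \tag{1.2}
$$

whatever modes or ridges the likelihood has. How many draws does it need, and how does the number depend on the shape of the likelihood?

To our knowledge this question has not been answered. The general theory of stochastic EM gives convergence to stationary points or local maxima (Delyon, Lavielle and Moulines, 1999). Annealing methods aim at the global maximum, with an asymptotic justification (Doucet, Godsill and Robert, 2002). Geyer (1994), Doss and Park (2018) and Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) prove convergence of an estimated likelihood surface, or of its maximizer, for a fixed model. Finite-sample results concern the ratios themselves. Micaletto (2026) treats a given finite set of densities, and Harris and Kolmogorov (2020) and Guo et al. (2026) treat one-parameter Gibbs families.

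The closest results in optimization describe the cost of finding a global maximum through the sizes of level sets (Munos, 2011; Wang, Balakrishnan and Singh, 2019; Bachoc, Cesari and Gerchinovitz, 2021). They assume that function values can be observed, possibly with noise. A posterior draw carries only local information about the slope of the log likelihood. The cost of comparing two candidates therefore depends on the distance between them, and the answer has a different form.

We determine the cost of (1.2), up to logarithmic factors, under a bound on the complete-data information and in fixed dimension. For likelihoods that fall off quadratically we find its exact order, $\log N+1/\varepsilon$. Guaranteed global maximization can thus be exponentially cheaper, as a function of $N$, than the ratio estimation on which it is usually based.

Several of our tools are borrowed. Elimination on dyadic cubes is standard in the optimization literature just cited. We estimate ratios by path sampling (Gelman and Meng, 1998), on a partition that resembles the adaptive schedules of Štefankovič, Vempala and Vigoda (2009). Markov's inequality is used to bound a log normalizing constant from a single simulation in Grosse, Ghahramani and Adams (2015). The exponent $2/3$ in our formula is that of randomized quadrature for monotone functions (Novak, 1992). The lower bounds use changes of measure as in Kaufmann, Cappé and Garivier (2016), and random signs as in Bakhvalov (1959).

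Section 2 presents the procedure and its guarantee, and Section 3 gives the lower bounds. Section 4 discusses some models and likelihood shapes. The proofs are in the Appendix.

## 2 A Procedure with a Global Guarantee

### 2.1 The Curvature Bound

Suppose that $\log\nu_\theta(x)$ has Hessian of operator norm at most $N\ge4$ on $[-2,2]^d$. We multiply the parameter by $R=\sqrt N$, which makes the bound equal to 1, and we use this scale from now on. Put $\Theta=[-R,R]^d$, $\Theta^+=[-2R,2R]^d$ and $u(\theta,x)=\log\nu_\theta(x)$. Our assumptions are the following.

**A1** For every $x$, the gradient $\nabla u(\cdot,x)$ exists and is 1-Lipschitz on $\Theta^+$. Also, $0<m_\theta<\infty$ on $\Theta^+$.

**A2** The maximum of $m_\theta$ over $\Theta^+$ is attained at some $\theta^*\in\Theta$.

The procedure knows $u$ and $N$, may request independent draws at any points of $\Theta^+$, and returns a point of $\Theta$. Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

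Call $g(\theta)=\log(m_{\theta^*}/m_\theta)\ge0$ the *deficit*, and call $\theta$ an *$\varepsilon$-maximizer* if $g(\theta)\le\varepsilon$. By A1, $u(\theta+v,x)\ge u(\theta,x)+v\cdot\nabla u(\theta,x)-|v|^2/2$. Substituting this in (1.1) gives

$$
E_\theta\exp\{v\cdot\nabla u(\theta,X)\}\le\exp\{g(\theta)-g(\theta+v)+|v|^2/2\},\qquad \theta,\ \theta+v\in\Theta^+. \tag{2.1}
$$

The function $|\theta|^2/2-g(\theta)$ is convex, because integrals of log-convex functions are log-convex. Since $g\ge0$, it follows that

$$
g(\theta+v)\le 2g(\theta)+|v|^2\quad\text{if }\theta\pm v\in\Theta^+,\qquad\text{and}\qquad g(\theta)\le|\theta-\theta^*|^2/2. \tag{2.2}
$$

The first inequality is midpoint convexity. For the second, a subgradient at $\theta^*$ gives $0\le g(\theta)\le p\cdot(\theta-\theta^*)+|\theta-\theta^*|^2/2$ for some vector $p$. As $\theta^*$ is interior to $\Theta^+$, this forces $p=0$.

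### 2.2 Estimating One Ratio to a Given Accuracy

To discard a point with deficit $s$, we need its log likelihood only to within a fraction of $s$. For large $s$ this does not require overlap.

Let $\theta,\theta'\in\Theta$, $\ell=|\theta'-\theta|$, $w=(\theta'-\theta)/\ell$ and $\theta_t=\theta+tw$. For $t\in[-\ell/2,3\ell/2]$ we have $\theta_t\in\Theta^+$, and one draw $X\sim\pi_{\theta_t}$ yields

$$
Y_t=t+w\cdot\nabla u(\theta_t,X).
$$

The *path estimate* has parameters $\kappa$, $k$ and $r$, and is computed in two steps.

**Step 1** Divide $[0,\ell]$ into eight equal intervals. Test each interval $[a,a+h]$ by making two fresh draws and computing $h(Y_{a+2h}-Y_{a-h})$. If this exceeds $\kappa$, bisect the interval and test both halves. Otherwise keep it. If more than $k$ tests are called for, stop and return 0.

**Step 2** For each kept interval $I$, of length $h$, average $r$ independent copies of $hY_T$, where $T$ is uniform on $I$. Return the sum of these averages minus $\ell^2/2$.

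Step 1 is needed because A1 does not bound the curvature of $\log m_\theta$ from above. The slope can change almost instantly when the posterior shifts from one mode to another.

**Lemma 1** *Assume A1 and A2. Let $0<\sigma\le s$, $\ell^2\ge\max(1,s)/(5d)$, $0<\eta\le1/2$ and $L=\log\{(2+\ell)/\eta\}$. There is a choice of $\kappa,k,r$, depending only on $d,\ell,\sigma,\eta$, for which the path estimate uses at most*

$$
C\Big[L^3\ell^2/\sigma^2+\min\big\{\ell^2/\sigma,\ L(\ell^2/\sigma)^{2/3}\big\}\Big] \tag{2.3}
$$

*draws and, if $g(\theta)\le s$, is within $\sigma$ of $\log(m_{\theta'}/m_\theta)$ with probability at least $1-\eta$.*

Close to the maximum, one sample can serve many points through (1.1).

**Lemma 2** *Assume A1 and A2. Let $\theta\in\Theta$ satisfy $g(\theta)\le1$, and let $\rho,\sigma\in(0,1]$ and $0<\eta\le1/2$. One sample of size at most $C(1+\rho^2/\sigma^2)\log(1/\eta)$ from $\pi_\theta$ gives, for each $\theta'\in\Theta$ with $|\theta'-\theta|\le\rho$ and $g(\theta')\le1$, an estimate that is within $\sigma$ of $\log(m_{\theta'}/m_\theta)$ with probability at least $1-\eta$.*

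### 2.3 The Elimination Scheme and Its Cost

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/4]$. At level $j$, divide $\Theta$ into $2^{jd}$ equal cubes. Their squared half-diagonal is $b_j=dN4^{-j}$. Let $J$ be the first level with $b_J\le\varepsilon$. Put $s_j=17b_j$, and let $\eta_j=\delta/(4s_j)$ if $s_j\ge1$ and $\eta_j=\delta s_J/(4s_j)$ otherwise. Then $\sum_{j=1}^J\eta_j\le\delta$.

The single cube at level 0 is retained. For $j=1,\dots,J$, let $V$ be the set of centers of the children of the cubes retained at level $j-1$. Write $s=s_j$ and $\ell_0=\max(1,\sqrt s)$, and call a set *$\ell$-separated* if its points are at least $\ell$ apart. We then do the following.

1. **Build a tree on $V$.** Let $W_{-1}=V$. For $i=0,1,\dots$, let $W_i$ be a maximal $2^i\ell_0$-separated subset of $W_{i-1}$. Join each point of $W_{i-1}\setminus W_i$ to a point of $W_i$ at distance less than $2^i\ell_0$, and call these the edges of stage $i$. Stop when $W_i$ is a single point, the root. Let $H$ be the number of stages.

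2. **Estimate the log ratio along each edge,** with $\sigma=s/(68H)$ and $\eta=\eta_j/|V|$. If $s<1$, use Lemma 2 for stage 0, with $\rho=\min(1,\operatorname{diam}V)$ and one sample at each point of $W_0$. Use Lemma 1 for all other edges.

3. **Eliminate.** For $\theta\in V$, let $\hat\psi(\theta)$ be the sum of the estimates along the path from the root to $\theta$. Retain the cubes whose centers satisfy $\hat\psi(\theta)\ge\max_V\hat\psi-b_j$.

The output $\hat\theta$ is a maximizer of $\hat\psi$ at level $J$.

The cost is governed by the likelihood regions $\Theta_s=\{\theta\in\Theta:g(\theta)\le s\}$. Let $D(s)$ be the diameter of $\Theta_s$, and let $M(s,\ell)$ be the largest size of an $\ell$-separated subset of $\Theta_s$. Define

$$
Q(s)=\frac{D(s)^2}{s^2}+\sup_{\max(1,\sqrt s)\le\ell\le D(s)}M(s,\ell)\left\{\frac{\ell^2}{s^2}+\Big(\frac{\ell^2}{s}\Big)^{2/3}\right\},
\qquad
\Gamma(g,\varepsilon)=1+\sup_{s\ge\varepsilon}Q(s), \tag{2.4}
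$$

where an empty supremum is zero. The expression in braces is the price of comparing two points at distance $\ell$ to accuracy $s$. Its first term is due to sampling noise, and its second to the unobserved behavior of the likelihood between sampling points. The factor $M(s,\ell)$ counts the comparisons to be made.

For Markov chain sampling we need one more assumption.

**A3** There is a known integer $\tau$ with the following property. For each $\theta\in\Theta^+$ we have a Markov chain, with a given starting point, whose law after $i\tau$ steps is within $2^{-i}$ of $\pi_\theta$ in total variation for all $i\ge1$.

**Theorem 1** *Assume A1 and A2.*

1. *With probability at least $1-\delta$, $\hat\theta$ is an $\varepsilon$-maximizer and the number of draws is at most*
$$C\,\Gamma(g,\varepsilon)\log^7\{N/(\varepsilon\delta)\}.$$

2. *Suppose also that $g(\theta)\ge\gamma|\theta-\theta^*|^2$ on $\Theta$ for some $\gamma>0$, which the procedure need not know. On the same event, the number of draws is at most $C'(\log N+1/\varepsilon)$, where $C'$ depends only on $d$, $\gamma$ and $\delta$.*

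3. *Under A3 the draws may be replaced by Markov chain output. Parts 1 and 2 then hold with probability at least $1-2\delta$, and $n$ draws cost at most $C\tau n\log(n/\delta)$ transitions.*

## 3 Optimality of the Procedure

If both $\nu_\theta$ and $\mu$ are regarded as known, the maximizer is determined without any simulation. A lower bound must therefore specify what is unknown. Following Kong et al. (2003), we take this to be $\mu$, as in the optimality theory for biased sampling of Gill, Vardi and Wellner (1988).

Fix $c_0\in(0,1]$. Call $g_0:\Theta^+\to[0,\infty)$ a *shape* if its minimum is zero, its gradient is $(1/100)$-Lipschitz, and $g_0\ge c_0N$ outside $\Theta$. Consider

$$
\nu_\theta(x)=\exp\{-g_0(\theta)-|x-\theta|^2/4\},\qquad x\in\mathbb R^d. \tag{3.1}
$$

Let $\mu_0$ be $(4\pi)^{-d/2}$ times Lebesgue measure. Under $\mu_0$, assumptions A1 and A2 hold, $\pi_\theta=\mathcal N(\theta,2I)$, and the deficit is exactly $g_0$.

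A possibly randomized procedure for (3.1) is *valid* if, for every $\mu$ satisfying A1 and A2, the probability that it stops with a point that is not an $\varepsilon$-maximizer is at most 0.1. Its *cost at $\mu$* is the least $n$ such that it stops within $n$ draws with probability at least 0.9. The procedure may be designed with knowledge of $g_0$.

**Theorem 2** *There are $c>0$ and $N_0$, depending only on $d$ and $c_0$, such that the following hold for every $N\ge N_0$, every $\varepsilon\in(0,1]$, every shape $g_0$ and every valid procedure for (3.1).*

1. *The cost at $\mu_0$ is at least $c(\log N+1/\varepsilon)$.*

2. *There is a $\mu$ satisfying A1 and A2, with deficit $g\ge g_0-\varepsilon$, at which the cost is at least $c\,\Gamma(g_0,\varepsilon)/\log(N/\varepsilon)$.*

3. *Every model satisfying A1 and A2 with deficit $g\ge g_0-\varepsilon$ has $\Gamma(g,\varepsilon)\le C\,\Gamma(g_0,\varepsilon)$.*

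Parts 2 and 3, together with Theorem 1, show that the minimax cost over the class $\{g\ge g_0-\varepsilon\}$ is $\Gamma(g_0,\varepsilon)$ up to logarithmic factors. One procedure achieves this for all shapes at once. Part 1, with $g_0(\theta)=|\theta|^2/200$, shows that the order in Part 2 of Theorem 1 cannot be improved.

**Remarks**

1. Ratios are much more expensive than maximizers, even for a quadratic shape. In (3.1), take $\theta,\theta'$ at distance $\sqrt N$ and put $v=2(\theta-\theta')/N$. Under the two measures $e^{\pm v\cdot x}\mu_0$, the values of $\log(m_\theta/m_{\theta'})$ differ by 4. The Kullback–Leibler divergence between the two laws of any draw is $16/N$. Estimating this one log ratio to within 1, with probability 0.9, therefore takes at least $cN$ draws.

2. Assumption A2 can be removed when first derivatives are bounded. Suppose that a model is given on $[-1,1]^d$ in its original scale, with first partial derivatives and Hessian bounded by $N$. The substitution $\theta_i=\sin(\pi\phi_i/2)$, $\phi\in[-2,2]^d$, gives a model that satisfies A1 and A2 after rescaling, with $5N$ in place of $N$. Boundary maxima are then allowed, and $\Gamma$ is computed in the new coordinates.

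3. The results have limits. Theorem 2 is a worst-case statement for each shape, and a particular model with little missing information may be easier. We count only simulation effort. The constants grow at least exponentially with $d$, and we have not optimized them or the power of the logarithm.

## 4 Illustrations

### 4.1 Hyperparameter Selection

Suppose that the prior for $x$ is a natural exponential family with density $\exp\{\theta\cdot T(x)-A(\theta)\}$, where $A$ is known. The Hessian of $\log\nu_\theta(x)$ is then $-\nabla^2A(\theta)$, whatever the likelihood of the data given $x$. So A1 holds, after rescaling, on any box in the interior of the natural parameter space on which the posteriors are proper. The statistic $T$ need not be bounded. If $x$ consists of components that are iid under the prior, $N$ is proportional to their number.

Suppose further that, on the original scale, $N^{-1}\log m_\theta$ converges uniformly to a smooth function with a unique maximizer, interior to the inner box, at which the Hessian is negative definite. Suppose also that the Hessians converge uniformly near that point. Taylor's theorem near the maximizer, and uniform convergence away from it, give the growth condition of Theorem 1 for all large $N$, with $\gamma$ independent of $N$. The global empirical Bayes estimate is then found from $O(\log N+1/\varepsilon)$ posterior draws, in the presence of any number of lower modes. If these further conditions fail, the procedure may take longer, but (1.2) still holds under A1 and A2.

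### 4.2 Four Likelihood Shapes

The table evaluates (2.4), up to constants, for large $N$. Distances are on the scale of Section 2.1.

| Likelihood | Order of $g(\theta)$ on $\Theta$ | Order of $\Gamma(g,\varepsilon)$ |
|---|---|---|
| Regular | $\lvert\theta-\theta^*\rvert^2$ | $1/\varepsilon$ |
| A rival mode $\theta^\circ$ with deficit $\Delta\le N$, at distance of order $\sqrt N$ | $\min\{\lvert\theta-\theta^*\rvert^2,\ \Delta+\lvert\theta-\theta^\circ\rvert^2\}$ | $\dfrac1\varepsilon+\dfrac{N}{(\Delta+\varepsilon)^2}+\Big(\dfrac{N}{\Delta+\varepsilon}\Big)^{2/3}$ |
| A quartic maximum, with $\varepsilon=1$ | $\lvert\theta-\theta^*\rvert^4/N$ | $N^{\max(2,d)/4}$ |
| Flat on a $q$-dimensional cube $K$ with side of order $\sqrt N$, $1\le q\le d$ | $\operatorname{dist}(\theta,K)^2$ | $N^{\max(2,q)/2}/\varepsilon^2$ |

For $\sqrt s\le\ell\le D(s)$, the packing number $M(s,\ell)$ is bounded in the first two rows. It is of order $\{(Ns)^{1/4}/\ell\}^d$ in the third and $(\sqrt N/\ell)^q$ in the fourth. The entries follow by substitution.

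The second row shows that neither term in the braces of (2.4) can be dropped. Up to logarithms, tied modes cost $N/\varepsilon^2$ draws, while modes whose log likelihoods differ by $\sqrt N$ cost $N^{1/3}+1/\varepsilon$.

## Appendix: Proofs

We use two facts about packing numbers:

$$
M(s,\ell)\le(2a+1)^dM(s,a\ell)\quad(a\ge1),\qquad\quad M\big(s,\max(1,\sqrt s)\big)\le1+Q(s). \tag{A.1}
$$

For the first, cover $\Theta_s$ by balls of radius $a\ell$ around a maximal $a\ell$-separated set and compare volumes. For the second, the left side is 1 if $\max(1,\sqrt s)>D(s)$, and otherwise it is at most the supremum in (2.4).

### Proof of Lemma 1

Put $F(t)=t^2/2-g(\theta_t)$ on $[-\ell/2,3\ell/2]$. This function is convex, the target is $F(\ell)-F(0)-\ell^2/2$, and (2.1) becomes

$$
E e^{\lambda Y_t}\le e^{F(t+\lambda)-F(t)}. \tag{A.2}
$$

By Jensen's inequality, $EY_t$ is a subgradient of $F$ at each interior point $t$. Hence $\int_a^bEY_t\,dt=F(b)-F(a)$. We bound in turn the slope of $F$, the number of intervals and the error, and then choose the parameters.

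**1. The slope.** We have $F\le2\ell^2$ and $F(0)\ge-s\ge-5d\ell^2$. For any $t\ne0$ in the domain, 0 is a convex combination of $t$ and $-\operatorname{sign}(t)\ell/2$, with weight at least $1/4$ on $t$. Thus $F\ge-C\ell^2$. By convexity, $F$ is $C_1\ell$-Lipschitz on $[-\ell/4,5\ell/4]$, where $C_1$ depends only on $d$.

**2. The partition.** Put $C_2=32\sqrt{C_1}$ and $\Lambda=\log\{8(9+C_2\ell)/\eta\}$, so that $1\le\Lambda\le CL$. We will choose $\kappa\ge4\Lambda$, and we set $k=\lceil8+C_2\ell/\sqrt\kappa\rceil$. Then $8ke^{-\Lambda}\le\eta$.

For an interval $I=[a,a+h]\subset[0,\ell]$ with $h\le\ell/8$, let

$$
\Delta_i=F(a+(i+1)h)-F(a+ih),\qquad i=-2,\dots,2.
$$

These numbers are nondecreasing in $i$. By (A.2) with $\lambda=\pm h$ and Markov's inequality, the draws in the test of $I$ satisfy

$$
\Delta_1-\Lambda\le hY_{a+2h}\le\Delta_2+\Lambda,\qquad \Delta_{-2}-\Lambda\le hY_{a-h}\le\Delta_{-1}+\Lambda,
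$$

except with conditional probability $4e^{-\Lambda}$. Suppose that this holds for every test performed, which fails with probability at most $4ke^{-\Lambda}$. Then every bisected interval has $\Delta_2-\Delta_{-2}>\kappa/2$, and every kept interval has

$$
\Delta_1-\Delta_{-1}\le3\kappa/2. \tag{A.3}
$$

The sum of $\Delta_2-\Delta_{-2}$ over all dyadic intervals of length $h$ telescopes, and is at most $8C_1\ell h$. So at most $\min(\ell/h,\,16C_1\ell h/\kappa)$ of them can be bisected. Summing two geometric series over $h$ gives at most $16\sqrt{C_1}\,\ell/\sqrt\kappa$ bisections. Each creates two intervals, so Step 1 finishes within $k$ tests.

**3. The error.** Condition on such a partition. For a kept interval let $Z=hY_T-\Delta_0$, which has mean zero. For $t\in I$, convexity gives $F(t+h)-F(t)\le\Delta_1$ and $F(t)-F(t-h)\ge\Delta_{-1}$. Therefore (A.2) and (A.3) give $Ee^{\pm Z}\le e^{3\kappa/2}$.

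By Jensen's inequality the same bound holds for the average of $r$ copies of $Z$. Except with probability $2ke^{-\Lambda}$, every average is therefore at most $3\kappa/2+\Lambda\le2\kappa$ in absolute value, and the total error is at most $2\kappa k$.

We also have $Ee^{|Z|/\kappa}\le(2e^{3\kappa/2})^{1/\kappa}\le9$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) implies that a sum of $p$ independent centered variables with this property exceeds $C\kappa(\sqrt{p\Lambda}+\Lambda)$ in absolute value with probability at most $2e^{-\Lambda}$. We use this bound when $\Lambda\le kr$, and the preceding one otherwise. Altogether, with probability at least $1-\eta$,

$$
|\text{error}|\le C\kappa\min\{k,\ (k\Lambda/r)^{1/2}\}. \tag{A.4}
$$

**4. The parameters.** Let

$$
\kappa_*=c_1\max\big\{\sigma^2/\ell^2,\ (\sigma^2/(\ell\Lambda))^{2/3}\big\},\qquad \kappa=\max(\kappa_*,4\Lambda).
$$

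Since $\sigma\le5d\ell^2$, we have $\kappa_*\le\ell^2$ for small $c_1$. Thus

$$
k\le(9+C_2)\,\ell/\sqrt{\kappa_*}=(9+C_2)\,c_1^{-1/2}\min\big\{\ell^2/\sigma,\ \Lambda^{1/3}(\ell^2/\sigma)^{2/3}\big\}.
$$

If $\kappa=\kappa_*$, take $r=1$. The right side of (A.4) is at most

$$
C\min\{\ell\kappa_*^{1/2},\ (\ell\Lambda)^{1/2}\kappa_*^{3/4}\}\le Cc_1^{1/2}\sigma,
$$

which is at most $\sigma$ for small $c_1$. If instead $\kappa=4\Lambda>\kappa_*$, take $r=\lceil C\Lambda^3k/\sigma^2\rceil$, which again gives error at most $\sigma$.

In both cases the number of draws is at most $2k+kr\le3k+C\Lambda^3k^2/\sigma^2$. Since also $k\le9+C_2\ell\le C\ell$, this proves (2.3). ∎

### Proof of Lemma 2

Write $\theta'=\theta+tw$ with $|w|=1$ and $0\le t\le\rho$. For $X\sim\pi_\theta$, put $Y=w\cdot\nabla u(\theta,X)$ and $U=\nu_{\theta'}(X)/\nu_\theta(X)$. By A1, $|\log U|\le\rho(|Y|+1/2)$. Convexity of the exponential then gives $|U-1|\le\rho e^{|Y|+1/2}$.

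Since $R\ge2$, (2.1) applies with $v=\pm2w$ and gives $Ee^{2|Y|}\le2e^3$. Hence $\operatorname{Var}U\le C\rho^2$, while $EU=m_{\theta'}/m_\theta\ge e^{-1}$. By Chebyshev's inequality, the logarithm of an average of $\lceil C\rho^2/\sigma^2\rceil$ copies of $U$ is within $\sigma$ of $\log EU$ with probability at least $3/4$. The median of $\lceil8\log(1/\eta)\rceil$ independent such estimates has the required accuracy, by Hoeffding's inequality. ∎

### Proof of Theorem 1

We first show that the scheme never discards $\theta^*$ and works only inside the relevant likelihood region. We then count the draws.

**1. Correctness.** Fix a nested sequence of cubes containing $\theta^*$, and let $z_j$ be the center of the one at level $j$. By (2.2), $g(z_j)\le b_j/2$. Consider the statement that this cube is retained at level $j$ and that every retained center has deficit at most $2b_j$. It holds for $j=0$.

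Suppose that it holds at level $j-1$. A child's center is at distance $\sqrt{b_j}$ from its parent's, so (2.2) gives $g\le4b_{j-1}+b_j=s_j$ on $V$. That is, $V\subset\Theta_{s_j}$. Distinct points of $V$ have squared distance at least $4b_j/d\ge s_j/(5d)$, and edges of positive stage have length at least $\ell_0$. The hypotheses of Lemmas 1 and 2 therefore hold wherever the scheme uses them.

With conditional probability at least $1-\eta_j$, every edge has error at most $\sigma$. Then, up to a common additive constant, $\hat\psi$ is within $H\sigma=b_j/4$ of $-g$ on $V$. Consequently $\hat\psi(z_j)\ge\max_V\hat\psi-b_j$, so the cube of $z_j$ is retained. Every retained center has deficit at most $g(z_j)+b_j+b_j/2\le2b_j$.

The induction thus succeeds at all levels with probability at least $1-\delta$. On this event, $g(\hat\theta)\le g(z_J)+b_J/2\le\varepsilon$.

**2. The general cost.** Work on this event, and let $\bar L=\log\{N/(\varepsilon\delta)\}$. The number of levels, each $H$, and the logarithmic factors in both lemmas are at most $C\bar L$. Fix a level with $s=s_j$, and note that $s\ge s_J>\varepsilon$.

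At stage $i\ge1$, put $\ell=2^{i-1}\ell_0$. The set $W_{i-1}$ is $\ell$-separated and has at least two points. Hence $\ell\le D(s)$, and there are at most $M(s,\ell)$ edges, each shorter than $2\ell$. By (2.3), the stage costs at most $C\bar L^5Q(s)$.

At stage 0 with $s\ge1$, the spacing of $V$ and (A.1) give $|V|\le C\{1+Q(s)\}$. Each edge is shorter than $\sqrt s$ and costs at most $C\bar L^5$.

At stage 0 with $s<1$, the cost is at most $C\bar L^3|W_0|(1+\rho^2/s^2)$. If $|W_0|=1$, we use $\rho\le D(s)$. If $|W_0|\ge2$, then $D(s)\ge1$ and $|W_0|/s^2\le M(s,1)/s^2\le Q(s)$. In either case the cost is at most $C\bar L^3\{1+Q(s)\}$.

Summing over stages and levels proves Part 1.

**3. Quadratic growth.** In this step constants may depend on $\gamma$ and $\delta$. We have $\operatorname{diam}V\le C\sqrt s$, so $|V|$ and $H$ are bounded. Using the first term of the minimum in (2.3), level $j$ costs at most $C(1+L_j^3/s_j)$. Here $L_j=\log(2s_j)$ if $s_j\ge1$, and $L_j=\log(2s_j/s_J)$ otherwise.

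There are at most $C\log N$ levels with $s_j\ge1$, and the sum of $L_j^3/s_j$ over them is bounded. The other levels cost at most $Cs_J^{-1}\sum_{i\ge0}(1+i)^34^{-i}\le C/\varepsilon$ in total. This proves Part 2.

**4. Markov chains.** Produce the $i$th draw by a new run of $\tau\lceil\log_2(2i^2/\delta)\rceil$ steps, and couple it maximally with an exact draw. The two versions of the procedure ever differ with probability at most $\sum_i\delta/(2i^2)<\delta$. This proves Part 3. ∎

### Proof of Theorem 2

Constants may now depend on $c_0$, and $N$ is taken large. The symbols $\theta^*$, $\Theta_s$, $D$, $M$ and $Q$ refer to $g_0$. The proof has six steps.

1. We derive a testing inequality.
2. Point masses added to $\mu_0$ give the bound $\log N$ and a bound on packing numbers.
3. Linear tilts give the term $D(s)^2/s^2$.
4. Conical bumps give the term $M(s,\ell)\ell^2/s^2$.
5. Random concentric steps give the term $M(s,\ell)(\ell^2/s)^{2/3}$.
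6. We compare $\Gamma(g,\varepsilon)$ with $\Gamma(g_0,\varepsilon)$.

For any $\mu$, write $\log m_\theta=-g_0(\theta)+\varphi(\theta)$. If $\mu=e^f\mu_0$, then $\varphi(\theta)=\log Ee^{f(\theta+\xi)}$, where $\xi\sim\mathcal N(0,2I)$. Assumptions A1 and A2 hold whenever

$$
\sup\nolimits_{\Theta^+}|\varphi|<c_0N/2, \tag{A.5}
$$

because $m_{\theta^*}$ then exceeds $m_\theta$ for every $\theta\notin\Theta$. In Steps 1–4, $n$ is any integer that is at least the cost at $\mu_0$, which we may assume finite.

**1. A testing inequality.** Let $\mu_1,\dots,\mu_p$ satisfy (A.5) and have pairwise disjoint sets $O_j$ of $\varepsilon$-maximizers. Let $G_j$ be the event that the procedure stops within $n$ draws with $\hat\theta\notin O_j$. Validity gives $P_j(G_j)\le0.1$. At most one $j$ has $P_0(\hat\theta\in O_j)>1/2$, so $P_0(G_j)\ge0.4$ for all the others.

Let $K_j(\theta)$ be the total variation distance between the laws of a draw at $\theta$ under $\mu_0$ and $\mu_j$. For each of those $j$, coupling successive draws shows that the $P_0$-expectation of the sum of $K_j$ over the first $n$ sampling points is at least 0.3. If $K_j$ is instead the Kullback–Leibler divergence of the first law from the second, the chain rule and Pinsker's inequality give the lower bound 0.18. Summing over $j$, for either choice,

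$$
n\,\sup_\theta\sum_{j=1}^pK_j(\theta)\ge0.18\,(p-1). \tag{A.6}
$$

**2. Point masses.** Let $B_1,\dots,B_p$ be disjoint open balls with centers $y_j\in\Theta$ and radii $\rho_j$. Put $h_j=g_0(y_j)+2$, and suppose that $8h_j\le\rho_j^2$ and $h_j+1<c_0N/2$. Obtain $\mu_j$ by adding mass $e^{h_j}$ at $y_j$ to $\mu_0$. Then

$$
\varphi_j(\theta)=\log\{1+\exp(h_j-|\theta-y_j|^2/4)\},
$$

and (A.5) holds. Under $\mu_j$, the log likelihood is at least 2 at $y_j$ and at most $\log2$ outside $B_j$. Hence $O_j\subset B_j$.

The total variation distance $K_j(\theta)$ is the posterior probability of the added point. It is at most $1_{B_j}(\theta)+\exp(-|\theta-y_j|^2/8)$. The centers are 1-separated, so $\sum_jK_j\le C$, and (A.6) gives $n\ge c(p-1)$.

We apply this twice. First, some ray from $\theta^*$ stays in $\Theta$ for a distance $R$. Place centers on it at the distances $r_j=20\cdot3^j$ that do not exceed $\sqrt{c_0N}$, and let $\rho_j=r_j/3$. Since $g_0(y_j)\le r_j^2/200$, the conditions hold, and

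$$
n\ge c\log N. \tag{A.7}
$$

In particular, bounded quantities are at most $Cn$.

Second, suppose that $s\ge1$ and $s+3<c_0N/2$. Take a largest $10\sqrt s$-separated subset of $\Theta_s$, with $\rho_j=5\sqrt s$. With (A.1), this gives $M(s,\sqrt s)\le Cn$. For larger $s$ the packing number $M(s,\sqrt s)$ is bounded, and for $s<1$ we have $\Theta_s\subset\Theta_1$. Thus

$$
M(s,\ell)\le Cn\qquad\text{whenever }\ell\ge\max(1,\sqrt s). \tag{A.8}
$$

**3. Linear tilts.** Let $s\ge\varepsilon$. We claim that

$$
D(s)^2/s^2\le Cn. \tag{A.9}
$$

By (A.7) we may assume $D(s)\ge5s$. Choose $y_1,y_2\in\Theta_s$ at distance $D(s)$, and put $v=5s(y_1-y_2)/D(s)^2$, so that $|v|\le1$. The measures $\exp(\pm v\cdot x-|v|^2)\mu_0$ have $\varphi(\theta)=\pm v\cdot\theta$ and satisfy (A.5).

A common $\varepsilon$-maximizer $\theta$ would satisfy

$$
-g_0(\theta)+v\cdot\theta\ge-s+v\cdot y_1-\varepsilon,\qquad -g_0(\theta)-v\cdot\theta\ge-s-v\cdot y_2-\varepsilon.
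$$

Adding these gives $-2g_0(\theta)\ge s$, which is impossible. Each divergence $K_j$ equals $|v|^2=25s^2/D(s)^2$, so (A.6) proves (A.9). Since $D(\varepsilon)\ge\sqrt\varepsilon$, (A.7) and (A.9) prove Part 1.

**4. Conical bumps.** Let $s\ge\varepsilon$ and $\max(1,\sqrt s)\le\ell\le D(s)$. We claim that

$$
M(s,\ell)\,\ell^2/s^2\le Cn. \tag{A.10}
$$

If $s>\ell$, this follows from (A.8). So assume $s\le\ell$, let $a$ be a large constant, and put $p=M(s,a\ell)$. If $p=1$, the claim follows from (A.1) and (A.9). Otherwise, choose $a\ell$-separated points $y_1,\dots,y_p\in\Theta_s$ and let $\mu_j=e^{f_j}\mu_0$, where

$$
f_j(x)=4s\,\{1-2|x-y_j|/(a\ell)\}_+ .
$$

The sets $\{f_j>0\}$ are disjoint. Each $f_j$ has Lipschitz constant $\lambda=8s/(a\ell)\le(8/a)\min(1,s)$. For large $a$, Jensen's inequality gives $|\varphi_j-f_j|\le\lambda\log Ee^{|\xi|}\le s/2$. The log likelihood is therefore at least $5s/2$ at $y_j$, and at most $s/2$ where $f_j=0$. So the sets $O_j$ are disjoint. Condition (A.5) holds because $s\le\ell\le C\sqrt N$.

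Put $Z_j=f_j(\theta+\xi)-f_j(\theta)$. The divergence satisfies

$$
K_j(\theta)=\log Ee^{Z_j}-EZ_j\le E(e^{Z_j}-1-Z_j)\le\tfrac12E\big(Z_j^2e^{|Z_j|}\big).
$$

For each $\xi$, at most two of the $Z_j$ are nonzero, and $|Z_j|\le\lambda|\xi|$. Hence $\sum_jK_j\le C\lambda^2$. Now (A.6) and (A.1) give (A.10).

**5. Random steps.** Let $n$ now be the largest cost over all $\mu$ that satisfy A1, A2 and $g\ge g_0-\varepsilon$. We may assume that it is finite. With $s$ and $\ell$ as in Step 4, put $M=M(s,\ell)$, $k_*=(\ell^2/s)^{2/3}$ and $t_*=\ell/k_*$. In view of (A.7), (A.9) and (A.10), Part 2 follows once we show that

$$
Mk_*\le Cn\log(N/\varepsilon). \tag{A.11}
$$

Note that $\ell^2/s^2=k_*/t_*^2$ and $s=t_*^2\sqrt{k_*}$. Let $C_3$ be a large constant. If $k_*\le C_3$, then (A.8) gives (A.11). If $t_*^2\le C_3\log(N/\varepsilon)$, then (A.10) gives it. We assume that neither holds, so that $s$ is large. We may also assume that $n\le Mk_*$, and hence that $n\le CN^{d/2+1}$.

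*The construction.* From an $\ell$-separated set of $M\ge2$ points in $\Theta_s$, select $y_1,\dots,y_{M-1}$ at distance at least $\ell/2$ from $\theta^*$. Put

$$
k=\lfloor k_*/600\rfloor,\qquad k_0=\lceil15\sqrt k\rceil,\qquad t=\ell/(8k),\qquad\beta=s/\sqrt k.
$$

Then $k_0\le16\sqrt k\le k$, $t\ge t_*$, and $\beta/t^2=64(k/k_*)^{3/2}\le1/200$. For signs $\omega_{ji}=\pm1$, with $\omega_{ji}=-1$ whenever $i>k$, let $\mu=e^f\mu_0$, where

$$
f(x)=\beta\sum_{j=1}^{M-1}\sum_{i=1}^{k+k_0}\omega_{ji}\,1\{|x-y_j|\le it\}.
$$

Row $j$ of this sum is supported within distance $\ell/4$ of $y_j$. We have $|f|\le2s\sqrt k\le2\ell^2/k_*\le8dN/C_3$. So (A.5) holds for all choices of signs.

*A draw reveals few signs.* The construction gives $|f(\theta+\xi)-f(\theta)|\le2\beta(1+|\xi|/t)$. This is at most $4\beta\le t^2/50$ when $|\xi|\le t$, and at most $|\xi|^2/50$ otherwise. In $Ee^{f(\theta+\xi)-f(\theta)}$, the contribution of $\{|\xi|\le t\}$ therefore lies between $e^{-4\beta}/2$ and $e^{4\beta}$. That of its complement is at most $Ce^{-t^2/8}$. It follows that

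$$
|\varphi-f|\le4\beta+1\le s/2,\qquad \pi_\theta(|X-\theta|>t)\le Ce^{-t^2/10}. \tag{A.12}
$$

Define the *local experiment* by stopping the procedure after $n$ draws and taking each draw at $\theta$ from $\pi_\theta$ conditioned on $|X-\theta|\le t$. For large $C_3$, the conditioning changes the probability of any event by at most $Cne^{-t^2/10}\le0.01$. The conditioned law depends only on the signs of the spheres $|x-y_j|=it$ that meet this ball, and there are at most three such spheres. So the local experiment can be simulated by inspecting at most $3n$ signs.

*Low and high rows.* Call row $j$ *low* if $\max_{i\le k}\sum_{i'=i}^k\omega_{ji'}\le10\sqrt k$, and *high* if $\sum_{i\le k}\omega_{ji}\ge21\sqrt k$. Let $B_j$ be the closed ball of radius $kt$ about $y_j$.

Suppose that all rows are low. Then $f\le0$ everywhere, so $\varphi\le0$. Since $f$ vanishes within distance $t$ of $\theta^*$, we have $\varphi(\theta^*)\ge\log P(|\xi|\le t)\ge-\varepsilon$. Therefore $g\ge g_0-\varepsilon$, and the cost at this $\mu$ is at most $n$. Moreover $f\le-5s$ on each $B_j$, so by (A.12) no $B_j$ contains an $\varepsilon$-maximizer.

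Suppose instead that row $j$ is high and the others are low. Then $f(y_j)\ge5s$, and $f\le0$ outside $B_j$. By (A.12), the log likelihood is at least $7s/2$ at $y_j$ and at most $s/2$ outside $B_j$. So every $\varepsilon$-maximizer lies in $B_j$.

*The testing argument.* A row of independent fair signs is low with probability at least 0.99, by Kolmogorov's inequality. A row of independent signs with mean $31/\sqrt k$ is high with probability at least 0.99, by Chebyshev's inequality.

Generate the rows independently from the fair law conditioned on being low, and run the local experiment. For some $j$, the expected number of signs inspected in row $j$ is at most $3n/(M-1)$. Put $q=30n/(M-1)$. Let $G$ be the event that the procedure stops within $n$ draws, returns a point outside $B_j$, and has inspected at most $q$ signs of row $j$. By the cost bound, validity, the effect of conditioning the draws, and Markov's inequality,

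$$
P(G)\ge0.9-0.1-0.01-0.1=0.69.
$$

If row $j$ is given the unconditioned fair law, this probability is at least 0.68. If it is given the biased law, validity bounds the probability by $0.1+0.01+0.01=0.12$.

Halt the simulation just before it would inspect more than $q$ signs of row $j$. This does not affect $G$. By the chain rule, the divergence between the fair and biased versions is then at most $Cq/k$. Pinsker's inequality gives $q\ge ck$. Hence $n\ge cMk_*$, which proves (A.11) and Part 2.

**6. Comparison of the functionals.** Suppose that $g\ge g_0-\varepsilon$ and $s\ge\varepsilon$. The likelihood region of $g$ at level $s$ is contained in $\Theta_{2s}$. So the diameter term in (2.4) for $g$, and each term with $\ell\ge\sqrt{2s}$, is at most $4Q(2s)$.

For the remaining terms, $\max(1,\sqrt s)\le\ell<\sqrt{2s}$, so the expression in braces is bounded. By (A.1), the packing number is at most $CM(2s,\sqrt{2s})\le C\{1+Q(2s)\}$. This proves Part 3. ∎
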